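\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tfr}{t_{\mathrm{frame}}}
\newcommand{\mfr}{\mu_{\mathrm{frame}}}

\title{A Short Proof of Statistical Convergence for Warm-Started Robust Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned initial table can shorten a run of robust Q-learning, but one still needs to know when the run may stop. Banerjee and Tsukamoto answered this with high-probability error bounds that hold over all iterations. Their proofs import a lengthy finite-time analysis of asynchronous Q-learning and the coverage theorem of conformal prediction. We prove their convergence theorems without importing either result. The learner is compared with a run whose Bellman targets are frozen at the optimum, and a single induction contracts the difference. An explicit supermartingale counts the visits to each state--action pair, and one rank count calibrates all iterations. The only concentration inequality quoted is Hoeffding's, for independent variables. The argument also removes the burn-in period, the additive slack, and the lower bound on the horizon from the analytic guarantee.
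\end{abstract}

\section{Introduction}
Robust reinforcement learning (RL) needs many samples when it starts with no knowledge of its task. Banerjee and Tsukamoto~\cite{BT} start the robust Q-learning algorithm of Wang and Zou~\cite{WZ} from a table that a transformer predicts from a task description. They then certify the error of the run by conformal prediction.

Their convergence result has an analytic form \cite[Thm.~1]{BT} and a calibrated form \cite[Thm.~2]{BT}, the statistical convergence theorem of their title. The printed proof of the second appeals to the first, which in turn quotes the finite-time bound of~\cite{WZ,Li}. Almost all of the length of the complete argument lies in that bound. This paper gives a short proof of the whole chain, with the following contributions.
\begin{enumerate}
\item We prove the finite-time bound, in a stronger form, by one induction and two elementary tail estimates. The analytic form follows (Theorem~\ref{thm:warm}).
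\item We obtain both assertions of the statistical convergence theorem from one rank count, with no appeal to the analytic form (Theorem~\ref{thm:stat}).
\item We recover the sim-to-real variant \cite[Thm.~3]{BT} from the same count (Theorem~\ref{thm:real}).
\end{enumerate}

\subsubsection*{Related work}
The finite-time bound is due to Li, Wei, Chi, Gu, and Chen~\cite{Li} for ordinary Q-learning and to~\cite{WZ} under $R$-contamination. We keep from~\cite{Li} the division of time into frames and the indexing of noise by visits. Subtracting an averaged noise process and contracting the remainder in stages goes back to Tsitsiklis~\cite{Tsi}, and was made quantitative in~\cite{EM}. Our frozen run is the asynchronous counterpart of the auxiliary process in Wainwright's synchronous analysis~\cite{Wai}. Peng~\cite{Peng} recently obtained sharper rates for non-robust, zero-initialized Q-learning by a longer argument using Bellman envelopes and time reversal.

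Chernoff bounds for the visit counts of a Markov chain are known~\cite{CLLM,Pau}. We prove the one case needed by combining the Poisson equation, used for concentration by Glynn and Ormoneit~\cite{GO}, with the classical supermartingale built from a positive test function. The rank argument is the standard one of conformal prediction~\cite{VGS}, in the counting form found in~\cite{BCRT}. Splitting the failure probability across time steps appears in~\cite{SAS}.

\section{Preliminaries}
\subsection{Robust Markov Decision Processes}
Let $\mathcal X=\mathcal S\times\mathcal A$ be a finite state--action space with rewards $r:\mathcal X\to[0,1]$, discount factor $\gamma\in[0,1)$, and nominal kernel $\bar P$. Under $R$-contamination, an adversary chooses the next state with probability $R\in[0,1]$. For a table $Q$, put $V_Q(s)=\max_aQ(s,a)$ and define the target
\[
H(Q;x,s')=r(x)+\gamma R\min_sV_Q(s)+\gamma(1-R)V_Q(s').
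\]
Maxima and minima are nonexpansive, so
\begin{equation}\label{eq:lip}
|H(Q;x,s')-H(Q';x,s')|\le\gamma\|Q-Q'\|_\infty .
\end{equation}
The optimal robust table $Q^\star$ is the unique solution of the robust Bellman equation~\cite{Iye,WZ}
\begin{equation}\label{eq:bell}
Q^\star(x)=\E_{s'\sim\bar P(\cdot|x)}H(Q^\star;x,s').
\end{equation}
Write $V^\star=V_{Q^\star}$ and $\spn f=\max f-\min f$. By~\eqref{eq:bell}, $\spn V^\star\le\spn Q^\star\le1+\gamma(1-R)\spn V^\star$. Hence, with $1/0=\infty$,
\begin{equation}\label{eq:span}
\spn V^\star\le b\coloneqq\min\{1/R,\ 1/(1-\gamma)\}.
\end{equation}

\subsection{Robust Q-Learning}
A fixed behavior policy and $\bar P$ generate a Markov chain $X_t=(S_t,A_t)$ with kernel $K$ and arbitrary initial law. Given a learning rate $\alpha\in(0,1)$, the algorithm sets
\begin{equation}\label{eq:update}
Q_{t+1}(X_t)=(1-\alpha)Q_t(X_t)+\alpha H(Q_t;X_t,S_{t+1})
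\end{equation}
and leaves the other entries unchanged. As in~\cite{Li,WZ}, the chain has a stationary law $\mu$ with $\mu_{\min}=\min_x\mu(x)>0$ and a finite mixing time
\[
\tmix=\min\{t\ge1:\max_x\|K^t(x,\cdot)-\mu\|_{\mathrm{TV}}\le1/4\}.
\]

Fix a horizon $T\ge1$, an accuracy $\epsilon>0$, and $\phi\in(0,1/4)$; for larger $\phi$ the probability bounds involving it are empty. Table~\ref{tab} lists the remaining notation. The frame length is left unspecified in~\cite{BT}. Our range includes the choice $443\,\tmix\mu_{\min}^{-1}\log(4|\mathcal X|T/\phi)$ of~\cite{Li}, rounded to an integer. Since $L>1$, our range of $\alpha$ includes the range $0<\alpha L<1$ of~\cite{BT}.

\begin{table}[t]
\centering
\caption{Notation for the error bounds}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Symbol & Definition\\
\hline
$\Delta Q_t$ & $\|Q_t-Q^\star\|_\infty$\\
$L$ & $\log(|\mathcal S||\mathcal A|T/\phi)$\\
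$\tfr$ & any integer $\ge24\,\tmix L/\mu_{\min}$\\
$\mfr$ & $\mu_{\min}\tfr/2$\\
$\rho$ & $(1-\gamma)\bigl(1-(1-\alpha)^{\mfr}\bigr)$\\
$t_{\mathrm{th}}$ & $\max\bigl\{\frac{2}{\alpha\mu_{\min}}\log\frac1{(1-\gamma)^2\epsilon},\ \tfr\bigr\}$\\
$k=k(t)$ & $\max\{0,\lfloor(t-t_{\mathrm{th}})/\tfr\rfloor\}$\\
$\beta_t$ & $(1-\rho)^{k}/(1-\gamma)$\\
\hline
\end{tabular}
\end{table}

We use Hoeffding's inequality~\cite{Hoe}: if $Y_1,\dots,Y_n$ are independent and centered, and $Y_j$ lies in an interval of length $\ell_j$, then for $w>0$,
\[
\textstyle\Pp\bigl(|\sum_jY_j|>w\bigr)\le2\exp\bigl(-2w^2/\sum_j\ell_j^2\bigr).
\]

\subsection{Transformer Warm Starts}
A trained encoder, held fixed, maps a task specification $\mathscr L$ to a table $Q_\theta(\mathscr L)$. Its architecture plays no role below. Tasks $\mathscr L_1,\dots,\mathscr L_N$ serve for calibration, and $\mathscr L_{N+1}$ is the new task. Each task is run from $Q_0=Q_\theta(\mathscr L_i)$ and has errors $\Delta Q_t(\mathscr L_i)$. In the theorems, an error without an argument refers to the new task.

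The hypothesis of~\cite{BT} is that the embeddings of these tasks are exchangeable. It is implicit there that an embedding determines its task and that the runs are generated alike, for instance independently given the tasks. We assume only the consequence that~\cite{BT} uses: \emph{scores computed by a common rule from each task and its run are exchangeable.}

\subsection{Conformal Prediction}
For $\delta\in(0,1)$, the $(1-\delta)$-quantile of calibration scores $z_1,\dots,z_N$ always means the conformal one, namely the $\lceil(1-\delta)(N+1)\rceil$-th smallest of $z_1,\dots,z_N,\infty$. Bounds containing an infinite quantile are read as trivially true.

\begin{lemma}[Rank Count]\label{lem:rank}
Let $(z_{j,i})$ be a real random array with finitely many rows and $N+1$ columns, in which each row is exchangeable. Let $q_j$ be the $(1-\delta_j)$-quantile of $z_{j,1},\dots,z_{j,N}$. Then
\[
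\textstyle\Pp(z_{j,N+1}\le q_j\text{ for all }j)\ge1-\sum_j\delta_j .
\]
\end{lemma}
\begin{proof}
Mark an entry of row $j$ if it strictly exceeds at least $m_j=\lceil(1-\delta_j)(N+1)\rceil$ entries of that row. Thus $z_{j,N+1}$ is marked exactly when $z_{j,N+1}>q_j$. The $m_j$ smallest entries of row $j$ are unmarked, however ties are ordered, so the array has at most $(N+1)\sum_j\delta_j$ marks. By exchangeability, all columns have the same expected number of marks. The last column therefore contains a mark with probability at most $\sum_j\delta_j$.
\end{proof}

\section{Methods}
\subsection{Finite-Time Error on a Single Task}
We first show that each state--action pair is visited often.

\begin{lemma}[Visit Count]\label{lem:visit}
Let $\nu_n$ be the number of visits to $y\in\mathcal X$ among $X_0,\dots,X_{n-1}$. For every initial law,
\[
\Pp\bigl(\nu_n\le n\mu(y)/2\bigr)\le\tfrac32\exp\bigl(-n\mu(y)/(24\,\tmix)\bigr).
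\]
\end{lemma}
\begin{proof}
Put $p=\mu(y)$ and $\tau=\tmix$. The kernel $K$ does not increase the span of a function. The kernel $K^\tau$ at least halves it, because any two of its rows are within $1/2$ in total variation. So $K^j(p-\mathbf 1_y)$ has span at most $2^{-\lfloor j/\tau\rfloor}$, and it has $\mu$-mean zero. The series $\sum_{j\ge0}K^j(p-\mathbf 1_y)$ therefore converges to a function of span at most $2\tau$. Add a constant to get a function $g$ with $4\tau\le g\le6\tau$. Then
\[
Kg=g+\mathbf 1_y-p\le g\exp\Bigl(\frac{\mathbf 1_y}{4\tau}-\frac p{6\tau}\Bigr),
\]
by $1+u\le e^u$ with $u=(\mathbf 1_y-p)/g$. Thus
\[
M_n=g(X_n)\exp\Bigl(\frac{np}{6\tau}-\frac{\nu_n}{4\tau}\Bigr)
\]
is a supermartingale, and $\E M_n\le6\tau$. If $\nu_n\le np/2$, then $M_n\ge4\tau e^{np/(24\tau)}$. Markov's inequality finishes the proof.
\end{proof}

The next lemma replaces the bound quoted as \cite[Lemma~1]{BT}.

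\begin{lemma}[Robust Q-Learning]\label{lem:finite}
Fix a task and any initial table $Q_0$. With probability at least $1-4\phi$, for all $0\le t\le T$,
\begin{equation}\label{eq:finite}
\Delta Q_t\le(1-\rho)^{\lfloor t/\tfr\rfloor}\Delta Q_0+\frac{\gamma b}{1-\gamma}\sqrt{\alpha L}.
\end{equation}
\end{lemma}
\begin{proof}
On the same trajectory, define a frozen run by $Z_0=Q^\star$ and
\[
Z_{t+1}(X_t)=(1-\alpha)Z_t(X_t)+\alpha H(Q^\star;X_t,S_{t+1}),
\]
with the other entries unchanged. Put $w=\gamma b\sqrt{\alpha L}$.

\emph{Step 1: the frozen run stays near $Q^\star$.}
Fix $x$, which is almost surely visited infinitely often. By the strong Markov property, the states $S'_1,S'_2,\dots$ that follow its successive visits are independent with law $\bar P(\cdot|x)$. So the variables $\xi_j=H(Q^\star;x,S'_j)-Q^\star(x)$ are independent. They are centered by~\eqref{eq:bell} and lie in an interval of length $\gamma b$ by~\eqref{eq:span}. After $n$ updates of $x$,
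\[
Z_t(x)-Q^\star(x)=\sum_{j=1}^n\alpha(1-\alpha)^{n-j}\xi_j .
\]
The squared weights sum to at most $\alpha$. For each fixed $n$, Hoeffding's inequality shows that the right side exceeds $w$ in absolute value with probability at most $2e^{-L}$ (it vanishes if $\gamma=0$). A union bound over $x$ and $1\le n\le T$ gives, except with probability $2\phi$,
\begin{equation}\label{eq:noise}
\|Z_t-Q^\star\|_\infty\le w\quad\text{for all }t\le T.
\end{equation}

\emph{Step 2: every frame visits every pair.}
Cut $\{0,\dots,T-1\}$ into consecutive frames of length $\tfr$, the last possibly incomplete. By Lemma~\ref{lem:visit}, a given complete frame has fewer than $\mfr$ visits to a given pair with probability at most $\frac32e^{-L}$. Except with probability $\frac32\phi$, this happens for no complete frame and no pair. Assume this and~\eqref{eq:noise} from now on.

\emph{Step 3: the two runs approach each other.}
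Let $D_t=Q_t-Z_t$ and $c=\gamma w/(1-\gamma)$, so that $\gamma(c+w)=c$. Suppose $\|D_u\|_\infty\le c+B$ for some time $u$ and some $B\ge0$. We claim that for $u\le t\le T$ and all $x$,
\begin{equation}\label{eq:ind}
|D_t(x)|\le c+\gamma B+(1-\alpha)^{n_t(x)}(1-\gamma)B,
\end{equation}
where $n_t(x)$ counts the visits to $x$ during $[u,t)$.

This holds at $t=u$. If it holds at $t<T$, then $\|D_t\|_\infty\le c+B$, and so $\Delta Q_t\le c+B+w$. By~\eqref{eq:lip}, the targets of the two runs differ by at most $\gamma(c+B+w)=c+\gamma B$. Therefore
\[
|D_{t+1}(X_t)|\le(1-\alpha)|D_t(X_t)|+\alpha(c+\gamma B).
\]
The other entries do not move, so~\eqref{eq:ind} holds at $t+1$.

By~\eqref{eq:ind}, the bound $c+B$ persists, and one complete frame improves it to $c+(1-\rho)B$. Starting from $u=0$ and $B=\Delta Q_0$, we obtain
\[
\|D_t\|_\infty\le c+(1-\rho)^{\lfloor t/\tfr\rfloor}\Delta Q_0 .
\]
Adding~\eqref{eq:noise} gives~\eqref{eq:finite}, since $c+w=w/(1-\gamma)$.
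\end{proof}

\subsection{Warm-Started Robust Q-Learning}
We now prove the theorems of~\cite{BT}, keeping their numbering. Let $q_0$ be the $(1-\delta_0)$-quantile of the prediction errors $\Delta Q_0(\mathscr L_i)$, $i\le N$. The stopping condition of~\cite{BT} is
\begin{equation}\label{eq:stop}
k\ge\frac{\log\bigl(q_0/((1-\gamma)\epsilon)\bigr)}{\log\bigl(1/(1-\rho)\bigr)},
\quad\text{that is,}\quad\beta_tq_0\le\epsilon .
\end{equation}

\begin{theorem}[Warm Start]\label{thm:warm}
Let $\hat c=b/5$. With probability at least $1-6\phi-\delta_0$, for all $0\le t\le T$,
\begin{equation}\label{eq:warm}
\Delta Q_t\le\frac{(1-\rho)^kq_0}{1-\gamma}+\frac{5\hat c\gamma}{1-\gamma}\sqrt{\alpha L}+\epsilon .
\end{equation}
If, for some $c_1\in(0,1]$,
\[
\alpha=\frac{c_1}{L}\min\Bigl\{\frac1{\tmix},\frac{\epsilon^2(1-\gamma)^4}{\gamma^2}\Bigr\},
\]
then on the same event $\Delta Q_t\le3\epsilon$ for every $t\le T$ satisfying~\eqref{eq:stop}.
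\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:finite} conditionally on the new task, and Lemma~\ref{lem:rank} to the single row $\Delta Q_0(\mathscr L_i)$. Except with probability $4\phi+\delta_0$, both~\eqref{eq:finite} and $\Delta Q_0\le q_0$ hold. These imply~\eqref{eq:warm}, because $k\le\lfloor t/\tfr\rfloor$. Under~\eqref{eq:stop}, the first term of~\eqref{eq:warm} is at most $\epsilon$. For the stated $\alpha$ so is the second, because $b\le1/(1-\gamma)$.
\end{proof}

\begin{remark}
The constants $\hat c$ and $c_1$ are unspecified in~\cite{BT}. Here $c_1$ is universal and $\hat c$ depends only on $\gamma$ and $R$. The factor $b$ takes the place of the factor $\|V^\star\|_\infty$ in the corresponding bound of~\cite{Li}.
\end{remark}

The statistical convergence theorem replaces the last two terms of~\eqref{eq:warm} by a calibrated quantile.

\begin{theorem}[Statistical Convergence]\label{thm:stat}
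For $1\le t\le T$, let
\[
s_{t,i}=\max\{0,\ \Delta Q_t(\mathscr L_i)-\beta_t\Delta Q_0(\mathscr L_i)\},
\]
and let $q_t$ be the $(1-\delta_t)$-quantile of $s_{t,1},\dots,s_{t,N}$. With probability at least $1-\sum_{t=1}^T\delta_t$,
\[
\Delta Q_t\le\frac{(1-\rho)^k\Delta Q_0}{1-\gamma}+q_t\quad\text{for all }1\le t\le T .
\]
With probability at least $1-\sum_{t=0}^T\delta_t$, we have $\Delta Q_t\le\epsilon+q_t$ for all $1\le t\le T$ satisfying~\eqref{eq:stop}.
\end{theorem}
\begin{proof}
By definition, $\Delta Q_t\le\beta_t\Delta Q_0+s_{t,N+1}$. Lemma~\ref{lem:rank} for the array $(s_{t,i})$ gives the first assertion. With the extra row $s_{0,i}=\Delta Q_0(\mathscr L_i)$, it gives $\Delta Q_t\le\beta_tq_0+q_t$ for all $t$, and hence the second.
\end{proof}

This proof uses only $\beta_t\ge0$ and exchangeability. It therefore also covers episodic or adaptive exploration, and weights $\beta_t$ that depend on the task.

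Finally, let each task carry a simulated and a real environment, with optimal tables $Q^\star_{\mathrm{sim}}$ and $Q^\star_{\mathrm{real}}$. The simulated run starts from $Q_{t_0}=Q_\theta$. Write its update as $Q_t=(I-\Lambda_t)Q_{t-1}+\Lambda_tH_t(Q_{t-1})$, where $\Lambda_t$ is the diagonal matrix of step sizes and $H_t$ collects the sampled targets. For $e_t=\|Q_t-Q^\star_{\mathrm{real}}\|_\infty$, the error model of~\cite{BT} is
\begin{equation}\label{eq:model}
e_t\le(\|I-\Lambda_t\|_\infty+\gamma\|\Lambda_t\|_\infty)e_{t-1}+\Delta P_t+\Delta E_t .
\end{equation}
Any sampling error $\Delta P_t$ and environment error $\Delta E_t$ satisfying~\eqref{eq:model} may be used. By~\eqref{eq:lip} and the triangle inequality, one choice is
\begin{align*}
\Delta P_t&=\|\Lambda_t(H_t(Q^\star_{\mathrm{sim}})-Q^\star_{\mathrm{sim}})\|_\infty,\\
\Delta E_t&=(1+\gamma)\|\Lambda_t\|_\infty\|Q^\star_{\mathrm{sim}}-Q^\star_{\mathrm{real}}\|_\infty .
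\end{align*}

\begin{theorem}[Sim-to-Real Bound]\label{thm:real}
Suppose that
\[
\lambda\coloneqq\min_{t_0\le t\le T}\bigl(1-\|I-\Lambda_t\|_\infty-\gamma\|\Lambda_t\|_\infty\bigr)\ne0 .
\]
Let $q$ be the $(1-\delta_{\mathrm{traj}})$-quantile of the calibration scores $\max_{t_0\le t\le T}(\Delta P_t+\Delta E_t)$. With probability at least $1-\delta_{\mathrm{traj}}$, for all $t_0\le t\le T$,
\[
e_t\le(1-\lambda)^{t-t_0}e_{t_0}+\frac q\lambda\bigl(1-(1-\lambda)^{t-t_0}\bigr).
\]
Let $\tilde q_0$ be the $(1-\delta_0)$-quantile of the calibration errors $e_{t_0}$. If $\lambda\in(0,1)$, then with probability at least $1-\delta_{\mathrm{traj}}-\delta_0$ the bound holds with its first term replaced by $\epsilon$ whenever $t-t_0\ge\log(\tilde q_0/\epsilon)/\log(1/(1-\lambda))$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rank}, the new score is at most $q$ except with probability $\delta_{\mathrm{traj}}$. Then~\eqref{eq:model} gives $e_t-q/\lambda\le(1-\lambda)(e_{t-1}-q/\lambda)$, which we iterate using $1-\lambda\ge0$. With the initial errors as a second row, the lemma also gives $e_{t_0}\le\tilde q_0$. The condition on $t$ says that $(1-\lambda)^{t-t_0}\tilde q_0\le\epsilon$.
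\end{proof}

\begin{remark}
The stopping condition in \cite[Thm.~3]{BT} is printed with $t$ in place of $t-t_0$. Time must be counted from the start of the run, and the initial errors must be measured against $Q^\star_{\mathrm{real}}$, as the proof there also requires. In both papers, $\lambda>0$ is possible only if every entry is updated at each step. Theorems~\ref{thm:warm} and~\ref{thm:stat} have no such restriction.
\end{remark}

\section{Comparison with Earlier Proofs}
The analysis in~\cite{Li}, adapted to the robust case in~\cite{WZ}, unrolls the error into three terms weighted by products of random matrices. It estimates each term, proves a preliminary stability bound, and solves the resulting recursion over the whole past through two auxiliary sequences. Its visit counts come from a Bernstein inequality for Markov chains~\cite{Pau}.

Here the induction~\eqref{eq:ind} replaces the unrolling, the stability bound, and both sequences, while Lemma~\ref{lem:visit} replaces the Bernstein inequality. Contamination enters only through~\eqref{eq:lip}--\eqref{eq:span}. Unlike \cite[Lemma~1]{BT}, the bound~\eqref{eq:finite} has no burn-in $t_{\mathrm{th}}$, no additive $\epsilon$, no factor $1/(1-\gamma)$ on the initial error, and no lower bound on $T$.

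The conformal steps of~\cite{BT} were already short, and we claim no new idea for them. Lemma~\ref{lem:rank} merges the coverage theorem and the union bound into one count. The proof of Theorem~\ref{thm:stat} then shows that the appeal to Theorem~\ref{thm:warm} can be dropped.

\section{Conclusion}
The convergence guarantees of~\cite{BT} follow from a rank count, a visit count, and a comparison with a frozen run. The resulting proof is self-contained apart from Hoeffding's inequality and textbook facts about Markov chains. It has explicit constants and applies to any fixed predictor of the initial table.

\end{document}
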